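# The Number of Core Types Is the Approximation Threshold for Response Time Bounds of Typed DAG Tasks on a Fixed Platform, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A typed DAG task binds each vertex to one of $K\ge2$ core types. We study its worst-case response time (WCRT) over all work-conserving schedulers, with preemption and early completion allowed. The bound of Han et al. has worst-case ratio $K+1-1/M$ to the WCRT, where $M$ is the largest number of cores of one type. We give a safe bound with ratio at most $K+\varepsilon$. Its error is at most $\varepsilon$ times the WCRT plus the per-core loads of all types except the most loaded one. If $M$ is a constant, it can be computed in time polynomial in the input size and $1/\varepsilon$, for any number of types. The algorithm uses a decomposition theorem from a recent preprint of Jansen. We also prove that, unless P = NP, no polynomial-time safe bound has ratio below $K$ on any fixed platform, and that the load term in the error is unavoidable.

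## 1 Introduction

Parallel real-time software often runs on chips that combine CPUs with DSPs or GPUs. Such a program can be modeled as a *typed DAG task*, a precedence graph in which every vertex must run on a prescribed type of core. Its timing is certified by an upper bound on its WCRT $R(G)$.

Let there be $K\ge2$ types, each with at most $M$ cores. Jaffe's bound [2] is at most $(K+1-1/M)R(G)$. Han et al. [1] refined it to the bound **NEW-B-2**, which takes polynomial time for constant $K$. To our knowledge, this is the most precise such bound for arbitrary work-conserving schedulers. Its worst-case ratio is nevertheless still $K+1-1/M$ (Example 2.1).

This paper determines how far that ratio can be lowered on a fixed platform. As in [1], schedulers may preempt and vertices may finish early. Let $\ell_s$ be the workload per core of type $s$, and put $\Lambda(G)=\sum_s\ell_s-\max_s\ell_s$.

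- For every platform and every rational $\varepsilon\in(0,1]$, we define a bound $B_\varepsilon$ with
$$R(G)\le B_\varepsilon(G)\le(1+\varepsilon)R(G)+\Lambda(G)\le(K+\varepsilon)R(G).$$
- We prove that, unless P = NP, on each fixed platform no polynomial-time safe bound has ratio below $K$. Nor can it guarantee an error smaller than $\Lambda$ by a fixed amount, for any prescribed positive rational loads. The hardness result in [1] concerns the evaluation of one formula and needs an unbounded number of types.
- We compute $B_\varepsilon$ in time polynomial in the input size and $1/\varepsilon$ when $M$ is a *constant*, even if $K$ is a *variable*. This step uses a theorem of Jansen [9].

The ratio therefore improves on every platform with $M\ge2$. For $M=1$, the existing ratio $K$ turns out to be optimal. The exponent of our algorithm is $O(M^2)$, and we make no claim of practical speed.

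## 2 Preliminary

### 2.1 Task Model

The platform has $M_s\ge1$ cores of type $s\in\{1,\dots,K\}$, where $K\ge2$, and $M=\max_sM_s$. A task $G=(V,E,\gamma,c)$ is a DAG with $n$ vertices. Vertex $v$ has a type $\gamma(v)$ and a rational worst-case execution time (WCET) $c(v)\ge0$. We assume $c_{\max}=\max_vc(v)>0$. Several sources and sinks are allowed.

The length $len(\pi)$ of a path is its total WCET, and $len(G)$ is the largest path length. The *load* of type $s$ is
$$\ell_s=\sum_{\gamma(v)=s}c(v)/M_s .$$

We write $u\prec v$ if $u$ is a proper ancestor of $v$. For a subset $A$ of a partial order, $\mathrm{anc}(A)$ and $\mathrm{des}(A)$ are the sets of proper ancestors and proper descendants of members of $A$, and $\mathrm{up}(A)=A\cup\mathrm{des}(A)$. A set $U$ is an *up-set* if $\mathrm{up}(U)=U$. Its minimal elements form $\min U$. An *antichain* is a set of pairwise incomparable elements.

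A list of disjoint sets is *ordered* if no element of a later set precedes an element of an earlier one. An *$m$-schedule* is an ordered list of antichains with exactly $m$ elements each, called *slots*. It need not cover the partial order.

### 2.2 Runtime Behavior

An unfinished vertex is *eligible* once its ancestors have finished. A *work-conserving* scheduler never idles a core while an eligible vertex of that type waits. We record a run by the intervals in which nothing changes.

**Definition 2.1.** An *execution sequence* is a finite list of *steps* $(U_j,X_j,t_j)$, with durations $t_j>0$, such that:

1. the sets of unfinished vertices $U_1\supseteq U_2\supseteq\cdots$ are nonempty up-sets;
2. the running set $X_j\subseteq\min U_j$ contains exactly $\min\{M_s,k\}$ vertices of type $s$, where $k$ is the number of type-$s$ vertices in $\min U_j$;
3. $\sum_{j:v\in X_j}t_j\le c(v)$ for every $v$.

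Its *length* is $\sum_jt_j$. The WCRT $R(G)$ is the supremum of these lengths.

The definition allows the last dispatch of a vertex to have length zero. For positive WCETs, forbidding this leaves $R(G)$ unchanged. Indeed, scale all durations by $1-\eta$. Then complete the vertices that finish together one at a time, in topological order, each at the end of an inserted step of duration $\eta\min_vc(v)/n$ in which it runs.

We use three simple facts.

- **(F1)** $R(G)\ge len(G)\ge c_{\max}$ and $R(G)\ge\ell_s$, since every vertex may run for its WCET.
- **(F2)** Deleting steps, splitting steps, or changing durations subject to condition 3 gives another execution sequence.
- **(F3)** Removing cores does not decrease $R(G)$. One keeps each $U_j$ and $t_j$ and drops the surplus vertices from $X_j$.

A bound $B$ is *safe* if $B(G)\ge R(G)$ for all $G$. Its *ratio* on a platform is $\sup_GB(G)/R(G)$.

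### 2.3 Existing WCRT Bounds

For a path $\pi$, let $\mathrm{ivs}(\pi,s)$ consist of the type-$s$ vertices off $\pi$ that are incomparable with some type-$s$ vertex on $\pi$.

**Theorem 2.1** ([1], [2]).
$$R(G)\le\max_\pi\Big\{len(\pi)+\sum_s\sum_{v\in\mathrm{ivs}(\pi,s)}\frac{c(v)}{M_s}\Big\}\le\Big(1-\frac1M\Big)len(G)+\sum_s\ell_s .$$

The middle expression is **NEW-B-2**, and the last is Jaffe's bound. By (F1), both have ratio at most $K+1-1/M$. This value is exact on every platform.

**Example 2.1.** Number the types so that $M_1=M$. For each $s$, take $M_s$ source vertices of type $s$ and WCET 1. Let $z$ be one of those of type 1. Add a path $z\to x_2\to\dots\to x_K$, where $x_s$ has type $s$ and WCET $\eta$. This path shows that **NEW-B-2** is at least $1+(M-1)/M+(K-1)$.

A source of type 1 never waits, and a source of type $s\ge2$ waits only while $x_s$ runs. So all sources finish by time $1+\eta$, and nothing waits afterwards. Hence $R(G)\le1+K\eta$, which tends to 1 with $\eta\to0$.

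## 3 The New WCRT Bound

The existing bounds add the delays on different core types to a path length, although even the delay on a single type may be incompatible with that path. We analyze the most loaded type jointly with the precedence constraints, and charge only the remaining types by their loads.

### 3.1 WCRT Bound

Fix a type $r$ of maximum load, so that $\Lambda(G)=\sum_{s\ne r}\ell_s$. Vertices of other types are called *foreign*. Put
$$\delta=\varepsilon c_{\max}/(2n),\qquad p(v)=\lfloor c(v)/\delta\rfloor .$$

**Definition 3.1.** A step with running set $X$ is *light* if $\sum_{v\in X,\ \gamma(v)\ne r}1/M_{\gamma(v)}<1$.

In a light step, fewer than $M$ foreign vertices run. Every type other than $r$ has an idle core, so every eligible foreign vertex runs.

**Lemma 3.1.** *If $G$ has an execution sequence of length $F$, then it has one consisting of $T$ light steps of duration $\delta$, where $F\le\delta(T+n)+\Lambda(G)$.*

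*Proof.* The steps that are not light have total duration at most
$$\sum_jt_j\sum_{v\in X_j,\ \gamma(v)\neq r}\frac1{M_{\gamma(v)}}\le\Lambda(G).$$
Delete them. Treat the remaining durations as nonnegative variables, and maximize their sum subject to the $n$ inequalities of condition 3. This linear program is bounded because every $X_j$ is nonempty. It therefore has an optimal basic solution, with at most $n$ positive variables.

Round these down to multiples of $\delta$, losing at most $n\delta$. Drop the steps of duration zero and split the others into steps of duration $\delta$. By (F2), the result is an execution sequence. ∎

To bound $T$, replace each vertex $v$ by a chain of $p(v)+1$ *pieces* $(v,1),\dots,(v,p(v)+1)$ of type $\gamma(v)$. All pieces of $u$ precede all pieces of $v$ when $u\prec v$. Call this partial order $P$.

**Definition 3.2.** A nonempty antichain of $P$ is *narrow* if it has at most $2M$ pieces, including at most $M_s$ of each type $s$. For $W,W'\subseteq P$, write $W\to W'$ if every piece of $W'$ lies in $\mathrm{des}(W)$ or is a type-$r$ piece of $W$.

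Note that $W\to W'$ implies $\mathrm{up}(W')\subseteq\mathrm{up}(W)$ and $\mathrm{des}(W')\subseteq\mathrm{des}(W)$.

**Definition 3.3.** Let $U$ be an up-set of $P$, and let $A\subseteq U$ be narrow or empty. A *bridge* of length $d\ge0$ from $U$ to $A$ consists of sets $Y_t,W_t$ for $1\le t\le d$ such that:

- **(B1)** $Y_1,\dots,Y_d$ is an $M_r$-schedule of type-$r$ pieces from $U\setminus\mathrm{up}(A)$;
- **(B2)** $W_t\subseteq U$, $|W_t|\le2M$, and $W_1\to\dots\to W_d\to A$;
- **(B3)** $Y_t\cap\mathrm{des}(W_t)=\emptyset$.

Let $\beta(U,A)$ be the largest length of such a bridge.

The sets $Y_t$ keep type $r$ busy, while the sets $W_t$ prevent $A$ from starting. A type-$r$ piece can stay in $W_t$ by waiting. A foreign piece must hand this role to a descendant after one step.

**Example 3.1.** Let $M_r=1$. Let $U$ consist of three isolated type-$r$ pieces $a,b,e$ and a chain $h\prec y\prec x$ in which only $h$ has type $r$. The slots $\{a\},\{b\},\{h\},\{e\}$ with the sets $\{h\},\{h\},\{h\},\{y\}$ form a bridge of length 4 to $\{x\}$. Without $h$, the longest bridge has length 1.

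**Definition 3.4.** A *plan* is a list of narrow sets $A_1,\dots,A_k$, $k\ge0$, with $A_{i+1}\subseteq\mathrm{des}(A_i)$. Putting $A_{k+1}=\emptyset$, its value is
$$k+\beta(P,A_1)+\sum_{i=1}^k\beta(\mathrm{des}(A_i),A_{i+1}).$$
Let $\Phi$ be the largest value of a plan.

**Lemma 3.2.** *If an execution sequence consists of $T$ light steps of duration $\delta$, then $T\le\Phi$.*

*Proof.* Let $\hat U_t$ contain $(v,i)$ when $v\in U_t$ and $i$ exceeds the number of steps before $t$ in which $v$ ran. A vertex runs in at most $p(v)$ steps, so every $v\in U_t$ has a piece in $\hat U_t$. Its descendants have not yet run, so $\hat U_t$ is an up-set. The minimal pieces of $\hat U_t$ are the first remaining pieces of the eligible vertices. Let $\hat X_t$ consist of those belonging to $X_t$. Then
$$\hat U_{t+1}\subseteq\hat U_t\setminus\hat X_t. \tag{1}$$

Consider a step in which fewer than $M_r$ vertices of type $r$ run. It is light, so all eligible vertices run. Hence $\hat X_t=\min\hat U_t$ is narrow, and $\hat U_t=\mathrm{up}(\hat X_t)$. By (1), all later unfinished sets lie in $\mathrm{des}(\hat X_t)$. The sets $\hat X_t$ of these steps therefore form a plan $A_1,\dots,A_k$.

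The other steps fall into $k+1$ consecutive groups, possibly empty. It suffices to turn each group into a bridge of the same length. Number its steps $1,\dots,d$. Let $A$ be the next set of the plan, or $\emptyset$ for the last group. Let $U$ be $P$ for the first group, and $\mathrm{des}(A_i)$ for the group after $A_i$. Put $\hat U_{d+1}=\mathrm{up}(A)$.

Let $Y_t$ be the type-$r$ part of $\hat X_t$. The up-set $\hat U_{t+1}$ avoids $Y_t$ and contains $A$ and all later slots. This gives (B1).

Starting from $W_{d+1}=A$, construct sets $W_t\subseteq\hat U_t$ backwards. Keep each type-$r$ piece of $W_{t+1}$. A foreign piece $x\in W_{t+1}$ lies in $\hat U_t\setminus\hat X_t$. Since step $t$ is light, $x$ is not minimal in $\hat U_t$. Replace it by one of its proper ancestors in $\hat U_t$. This gives (B2). Finally, $Y_t\subseteq\min\hat U_t$ gives (B3). ∎

A plan omits most foreign pieces. The next lemma shows that it can still be realized with little loss.

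**Lemma 3.3.** $\delta(\Phi-n)\le R(G)$.

*Proof.* Take a plan of value $\Phi$ and its longest bridges. We first construct $\Phi$ steps on $P$ that satisfy conditions 1 and 2 of Definition 2.1 and run each piece at most once.

For a bridge from $U$ to $A$, define
$$\hat U_t=\mathrm{up}(W_t\cup Y_t\cup\dots\cup Y_d).$$
Then $U\supseteq\hat U_1\supseteq\dots\supseteq\hat U_d\supseteq\mathrm{up}(A)$. By (B1) and (B3), $Y_t\subseteq\min\hat U_t$. In step $t$, run $Y_t$ on type $r$. On every other type, run as many minimal pieces as its cores allow.

A foreign minimal piece of $\hat U_t$ belongs to $W_t$. By (B2), it lies in $\mathrm{des}(W_{t'})$ for every $t'<t$, so it was not minimal earlier in the bridge. Thus no piece runs twice in the bridge. Likewise, a foreign piece of $A$ lies in every $\mathrm{des}(W_t)$ and is never minimal. No piece of $\mathrm{des}(A)$ is minimal either. Together with (B1), this shows that the bridge runs only pieces of $U\setminus\mathrm{up}(A)$.

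If $A\ne\emptyset$, follow the bridge by a step with unfinished set $\mathrm{up}(A)$ and running set $A$. This step is valid because $A$ is narrow. All later steps lie inside $\mathrm{des}(A)$, so no piece is reused.

Now replace pieces by their vertices, regarding a vertex as unfinished while one of its pieces is. Up-sets become up-sets, and minimal pieces correspond bijectively to minimal vertices. So conditions 1 and 2 hold in $G$, and each $v$ runs in at most $p(v)+1$ steps. For each vertex that runs, choose one step in which it does, and delete the chosen steps. Give the remaining steps duration $\delta$. Condition 3 now holds, and at least $\Phi-n$ steps remain. ∎

**Theorem 3.1.** *On every platform, $B_\varepsilon(G)=\delta(\Phi+n)+\Lambda(G)$ satisfies*
$$R(G)\le B_\varepsilon(G)\le(1+\varepsilon)R(G)+\Lambda(G)\le(K+\varepsilon)R(G).$$

*Proof.* Lemmas 3.1 and 3.2 give the first inequality. Lemma 3.3 gives $B_\varepsilon(G)\le R(G)+\varepsilon c_{\max}+\Lambda(G)$. By (F1), $c_{\max}\le R(G)$ and $\Lambda(G)\le(K-1)R(G)$. ∎

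We can also retain the advantages of **NEW-B-2**. Let $B^*_\varepsilon$ be the minimum of **NEW-B-2** and the values of $B_\varepsilon$ on all platforms with $1\le M'_s\le M_s$ cores of each type.

**Corollary 3.1.** *The bound $B^*_\varepsilon$ is safe, has ratio at most $K+\varepsilon$, and never exceeds **NEW-B-2**. It is self-sustainable: it does not increase when cores are added. If $M\ge2$ and $\varepsilon<1/2$, it is strictly smaller than **NEW-B-2** on some tasks.*

*Proof.* Safety follows from (F3), and the ratio from Theorem 3.1. Adding cores enlarges the set of platforms in the minimum and does not increase **NEW-B-2**. In Example 2.1, $B^*_\varepsilon\le(K+\varepsilon)(1+K\eta)<K+1-1/M$ for small $\eta$. ∎

### 3.2 NP-Hardness

The term $\Lambda(G)$ allows the core types to work one after another. We show that it is NP-hard to tell whether they can do so, or whether their work must overlap almost completely.

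We reduce from Label Cover. An instance is a bipartite multigraph with a map $\varphi_e:\Sigma\to\Gamma$ on each edge $e=(u,w)$. Labels $\alpha(u)\in\Sigma$ and $b(w)\in\Gamma$ satisfy $e$ if $\varphi_e(\alpha(u))=b(w)$. For every $\sigma>0$, there are fixed alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\sigma$ can [16], [17].

For distributions $\mathcal D^+$ and $\mathcal D^-$ on subsets of a set $H$, let $h^\pm(T)$ be the probability that a set drawn from $\mathcal D^\pm$ meets $T$. The next lemma is a variant of Feldman's hardness theorem for monomials [14]; see also [15]. We prove the form that we need.

**Lemma 3.4.** *Fix $\eta\in(0,1)$. Given explicitly listed rational distributions $\mathcal D^\pm$ on nonempty subsets of $H$, it is NP-hard to distinguish these cases:*

- *Yes: some $T\subseteq H$ has $h^+(T)=1$ and $h^-(T)\le\eta$.*
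- *No: every $T\subseteq H$ has $h^+(T)\le h^-(T)+\eta$.*

*Proof.* Put $k=\lceil2/\eta\rceil$ and $\sigma=k^{-9}$. Let $H$ consist of the pairs $(u,\alpha)$ of a left vertex and a label. Choose the right endpoint $w$ of a uniform edge, and then $k$ independent uniform edges $e_i=(u_i,w)$ at $w$.

- For $\mathcal D^+$, choose a uniform map $g:\Gamma\to\{1,\dots,k\}$. Output all $(u_i,\alpha)$ with $g(\varphi_{e_i}(\alpha))=i$.
- For $\mathcal D^-$, put each element of $\Gamma$ into a set $Z$ independently with probability $1/k$. Output all $(u_i,\alpha)$ with $\varphi_{e_i}(\alpha)\in Z$. In addition, for each $i$ and $\alpha$, output $(u_i,\alpha)$ independently with probability $1/k^2$.

Both distributions can be listed in polynomial time.

If a labeling satisfies all edges, let $T$ consist of the pairs $(u,\alpha(u))$. The index $i=g(b(w))$ shows that $h^+(T)=1$. Also, $h^-(T)\le1/k+k/k^2\le\eta$.

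Suppose instead that at most a fraction $\sigma$ can be satisfied. Fix $T$, and put $T_u=\{\alpha:(u,\alpha)\in T\}$ and $I_i=\varphi_{e_i}(T_{u_i})$. Condition on the edges. At least one of the following cases holds.

1. Some $|T_{u_i}|>k^3$. Then $\mathcal D^-$ misses $T$ with probability at most $(1-k^{-2})^{k^3}\le1/k$.
2. The sets $I_i$ are pairwise disjoint. Then $\mathcal D^+$ misses $T$ with probability $(1-1/k)^{\sum_i|I_i|}$, and $\mathcal D^-$ misses $T$ with at most this probability.
3. For some $i\ne j$, we have $|T_{u_i}|,|T_{u_j}|\le k^3$ and $I_i\cap I_j\ne\emptyset$.

Let $q$ be the probability of the third case for the indices $1,2$. Label each $u$ by a uniform element of $T_u$. Independently, let each $w$ choose a uniform edge $e=(u,w)$ and a uniform $\alpha\in T_u$, and take the label $\varphi_e(\alpha)$. Use arbitrary labels where a list is empty. The expected satisfied fraction is at least $q/k^6$, so $q\le\sigma k^6$. The third case thus has probability at most $k^2q\le1/k$, and $h^+(T)-h^-(T)\le2/k\le\eta$.

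Finally, add one new element to $H$ and to every output set. The sets become nonempty and the Yes case is unaffected. So is the No case, since any $T$ containing that element has $h^+(T)=h^-(T)=1$. ∎

**Theorem 3.2.** *Fix a platform with $K\ge2$, positive rationals $\lambda_1,\dots,\lambda_K$, and $\varepsilon\in(0,1)$. There is a polynomial-time reduction from an NP-hard problem to tasks with positive WCETs and loads $\ell_s=\lambda_s$ such that*
$$\text{Yes}\ \Rightarrow\ R(G)\ge(1-\varepsilon)\sum_s\lambda_s,\qquad\text{No}\ \Rightarrow\ R(G)\le(1+\varepsilon)\max_s\lambda_s .$$

*Proof.* Put $\lambda=\max_s\lambda_s$ and $\eta=1/\lceil4KM/\varepsilon\rceil$. From an instance of Lemma 3.4, create two kinds of vertices of each type $s$.

- **Gates.** Each tuple in $H^s$ is a gate of WCET $\eta\lambda_sM_s/|H|^s$. For $s\ge2$, its only predecessor, called its *parent*, is its prefix in $H^{s-1}$.
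- **Workers.** Let $\mu_s=(\mathcal D^+)^{s-1}\times\mathcal D^-$. For each $(S_1,\dots,S_s)$ in its support, create $1/\eta$ workers of WCET $\eta(1-\eta)\lambda_sM_s\,\mu_s(S_1,\dots,S_s)$. Their predecessors are the gates in $S_1\times\dots\times S_s$. They have no successors.

The size is polynomial because $K$ is fixed, and type $s$ has load exactly $\lambda_s$. Every type-$s$ vertex has WCET at most $\eta\lambda_sM_s$, which is also the total WCET of the type-$s$ gates.

**Yes case.** Call a type-$s$ worker *good* if $S_s\cap T=\emptyset$. The good workers of type $s$ have total WCET at least $(1-\eta)^2\lambda_sM_s$. They lie outside $\mathrm{up}(T^s)$. For $s\ge2$ they lie inside $\mathrm{up}(T^{s-1})$, because $S_1,\dots,S_{s-1}$ all meet $T$ and $S_s$ is nonempty.

Execute $K$ phases. In phase $s$, the unfinished set consists of $\mathrm{up}(T^s)$ and the good type-$s$ workers not yet completed. These are nested up-sets. The eligible vertices are the gates in $T^s$ and those workers, and all have type $s$.

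Keep $M_s$ good workers running, completing each after its full WCET. End the phase when fewer than $M_s$ remain; those finish early. The unexecuted work of good workers is at most $M_s\cdot\eta\lambda_sM_s$. So the phase lasts at least
$$\lambda_s\big((1-\eta)^2-\eta M_s\big)\ge(1-3M\eta)\lambda_s\ge(1-\varepsilon)\lambda_s .$$

**No case.** Call a worker *released* in an up-set $U$ if none of its predecessors lies in $U$. Put
$$a_s(U)=\Pr_{\mu_s}\big[(S_1\times\dots\times S_s)\cap U=\emptyset\big].$$
The released type-$s$ workers have total WCET $(1-\eta)\lambda_sM_s\,a_s(U)$.

First, if $s\ge2$ and no type-$s$ gate is minimal in $U$, then
$$a_{s-1}(U)\le a_s(U)+\eta. \tag{2}$$
To prove this, fix $S_1,\dots,S_{s-2}$. The product $S_1\times\dots\times S_{s-1}$ meets $U$ exactly when $S_{s-1}$ meets
$$T=\{x\in H:(S_1\times\dots\times S_{s-2}\times\{x\})\cap U\ne\emptyset\}.$$
Drawing $S_{s-1}$ from $\mathcal D^+$ instead of $\mathcal D^-$ therefore lowers the probability of missing $U$ by at most $\eta$. Every type-$s$ gate in $U$ has its parent in $U$. So if this product misses $U$, its extension by any $S_s$ does too. Averaging gives (2).

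Now fix an execution sequence, and let $f_j$ be the end time of step $j$. We prove by induction on $s$ that
$$f_j\le\lambda\big(a_s(U_j)+4M\eta s\big)\quad\text{if }U_j\text{ contains a vertex of type }s. \tag{3}$$
Let $v$ be such a vertex. Call a step $i\le j$ *quiet* if fewer than $M_s$ type-$s$ vertices run in it and none of them is $v$ or a gate. In a quiet step, all eligible type-$s$ vertices run.

Steps in which $v$ or a type-$s$ gate runs take at most $2\eta\lambda M$ in total. In every other non-quiet step up to $j$, exactly $M_s$ type-$s$ workers run, and all are released in $U_j$. If there is no quiet step, this gives $f_j\le\lambda a_s(U_j)+2\eta\lambda M$, and (3) holds.

Otherwise, let $i$ be the last quiet step. A type-$s$ worker that is released in $U_i$ and runs later is eligible in step $i$. There are fewer than $M_s$ of these, each of WCET at most $\eta\lambda M$. The workers of type $s$ released in $U_j$ but not in $U_i$ have total WCET at most $\lambda M_s(a_s(U_j)-a_s(U_i))$. Hence
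$$f_j-f_i\le\lambda\big(a_s(U_j)-a_s(U_i)\big)+3\eta\lambda M. \tag{4}$$

In step $i$, neither $v$ nor any type-$s$ gate is eligible. Thus $U_i$ contains a type-$s$ gate, namely $v$ or a predecessor of $v$. Since that gate is not eligible, $s\ge2$ and its parent lies in $U_i$. In particular, this case cannot arise for $s=1$. The induction hypothesis and (2) give
$$f_i\le\lambda\big(a_s(U_i)+\eta+4M\eta(s-1)\big).$$
Adding (4) proves (3). Applied to the last step, (3) bounds the length by $\lambda(1+4KM\eta)\le(1+\varepsilon)\lambda$. ∎

**Corollary 3.2.** *Assume P ≠ NP. On a fixed platform with $K\ge2$, every polynomial-time safe bound $B$ has ratio at least $K$. For any prescribed positive rational loads, the supremum of $B(G)-R(G)$ over tasks with those loads is at least their common value of $\Lambda$.*

*Proof.* Suppose the ratio is $\rho<K$. Apply Theorem 3.2 with all $\lambda_s=1$ and $\rho(1+\varepsilon)<(1-\varepsilon)K$. The value of $B$ then separates the two cases.

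Suppose the error is at most $\Lambda-\zeta$ for some $\zeta>0$. Then $B\le\sum_s\lambda_s+\varepsilon\lambda-\zeta$ in the No case, while $B\ge(1-\varepsilon)\sum_s\lambda_s$ in the Yes case. These are separated for small $\varepsilon$. ∎

### 3.3 Computation Algorithm

For constant $M$ there are only polynomially many narrow sets, so the main task is to compute $\beta(U,A)$. We must choose the pieces to run, their slots, and the sets $W_t$ together. Our tool is a decomposition theorem proved for three machines by OpenAI [10] and in general by Jansen [9].

Let $J$ be a finite partial order whose elements are numbered in a topological order, and let $m\ge3$. The *atoms* are the suffixes of that order, including $\emptyset$ and $J$, and the sets
$$Z,\quad\mathrm{anc}(Z),\quad\mathrm{des}(Z),\quad Z\cup\mathrm{anc}(Z),\quad Z\cup\mathrm{des}(Z)\qquad(|Z|=m).$$
Let $\mathcal F_k$ contain the sets obtainable by union, intersection and complement from at most $k$ occurrences of atoms.

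The empty set is *decomposable*. A nonempty $F\in\mathcal F_{4m+5}$ is decomposable if it has an ordered partition $F_0,Z_1,F_1,\dots,Z_k,F_k$, with $k\ge1$, such that:

- every $Z_i$ is an antichain of size $m$;
- every $F_i$ is decomposable;
- for every $i$, the union of the parts before $Z_i$ is $F\cap C$ for some $C\in\mathcal F_{m+3}$.

**Theorem 3.3** (Jansen [9, Algorithm 4 and Theorem 5.8]). *If some $m$-schedule covers $J$, then $J$ is decomposable.*

Unfold the decomposition, and join the nonempty parts of each partition from left to right. Each partial union is $F\cap C$, $(F\cap C)\cup Z_i$ or $F$. So the theorem has the following consequence.

> **(D)** If some $m$-schedule covers $J$, then there are such a schedule and a binary tree whose leaves are its slots, in order, such that the union of the slots below each node belongs to $\mathcal F_{5m+9}$.

We apply (D) to an enlarged order that encodes an optimal bridge. The algorithm does not know this order. It only needs the restrictions of its atoms to the real pieces, and all possible restrictions can be listed.

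**Lemma 3.5.** *With $N=|P|+2$, the value $\beta(U,A)$ can be computed in time $N^{O(M^2)}$.*

*Proof.* Let $J$ consist of the type-$r$ pieces of $U\setminus\mathrm{up}(A)$, with the induced order. If $J$ is empty, the answer is 0. Otherwise fix a topological order of $J$, and put
$$\mathcal W=\{W\subseteq U:|W|\le2M\},\qquad Q(W)=\mathrm{des}(W)\cap J .$$
The *base sets* are the suffixes of the fixed order and the restrictions to $J$ of
$$Z,\quad\mathrm{anc}(Z),\quad Z\cup\mathrm{anc}(Z),\quad\mathrm{des}(Z)\cup Q(W),\quad\mathrm{up}(Z)\cup Q(W),$$
where $Z\subseteq J$, $|Z|\le M_r+2$ and $W\in\mathcal W$. Let $\mathcal G$ contain the subsets of $J$ given by Boolean formulas with at most $5M_r+19$ occurrences of base sets. There are $N^{O(M)}$ base sets, so $\mathcal G$ can be listed in time $N^{O(M^2)}$.

For nonempty $F\in\mathcal G$ and $W,W'\in\mathcal W$, compute $D(F,W,W')$ in order of increasing $|F|$. It is the largest of the following applicable values, or $-\infty$ if none applies.

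1. The value 0, if $W=W'$.
2. The value 1, if $W\to W'$ and $F$ is an antichain of size $M_r$ disjoint from $Q(W)$.
3. The values $D(F_1,W,W'')+D(F_2,W'',W')$, where $W''\in\mathcal W$ and $(F_1,F_2)$ is an ordered partition of $F$ into nonempty members of $\mathcal G$.

Return $\max_WD(J,W,A)$. This takes time $N^{O(M^2)}$.

**The result is at most $\beta(U,A)$.** By induction, a finite value $D(F,W,W')=d$ is witnessed by an $M_r$-schedule $Y_1,\dots,Y_d$ inside $F$ and sets $W=W_1\to\dots\to W_{d+1}=W'$ satisfying (B3). Rule 3 concatenates two such witnesses, which is valid because its partition is ordered. For $F=J$ and $W'=A$, the witness is a bridge.

**The result is at least $\beta(U,A)$.** Take a bridge of length $d$, and put $W_{d+1}=A$ and $Q_t=Q(W_t)$. The sets $Q_1\supseteq\dots\supseteq Q_d$ are up-sets of $J$. By (B3), $Y_{t'}$ can meet $Q_t$ only if $t'>t$.

We first insert the unused pieces of $J$. For an unused piece $x$, let $g(x)$ be the largest $t$ with $x\in Q_t\cup\mathrm{des}(Y_t)$, or 0 if there is none. Insert $\{x\}$ in the gap after $Y_{g(x)}$, where gap 0 precedes $Y_1$. Use the topological order within each gap.

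The resulting list $L_1,\dots,L_h$ is an ordered partition of $J$. Indeed, every used ancestor of $x$ lies in a slot of index at most $g(x)$. Every used descendant lies in a slot of larger index, by (B1) and the observation above. Finally, $g$ is nondecreasing along $\prec$ on the unused pieces. Let $i_t$ be the position of $Y_t$ in this list. All of $Q_t$ lies after position $i_t$.

Put $m=M_r+2$. For each position $i$, add a set $C_i$ of $m-|L_i|\ge2$ dummy elements. Let every element of $C_i$ precede all of $C_{i+1}$, and let every element of $C_{i_t}$ precede all of $Q_t$. Call the resulting partial order $J^+$. No piece precedes a dummy, so the order on $J$ is unchanged. Number the dummies first, layer by layer, and then $J$ in its fixed order.

The sets $L_i\cup C_i$ form an $m$-schedule covering $J^+$. Apply (D). The new schedule also has $h$ slots. Every dummy in $C_i$ is the $i$-th element of a chain of $h$ elements, so it stays in slot $i$. Consequently, slot $i$ contains exactly $|L_i|\ge1$ pieces. Slot $i_t$ contains $M_r$ pieces, none of them in $Q_t$.

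The descendants in $J$ of any set of dummies form either the empty set or a single $Q_t$, because the sets $Q_t$ are nested. A dummy has no ancestor in $J$. Hence every atom of $J^+$ restricts to a base set. Since $5m+9=5M_r+19$, the pieces below each tree node form a nonempty member of $\mathcal G$.

Consider a node covering positions $i,\dots,i'$, with piece set $F$. Put
$$a=1+|\{t:i_t<i\}|,\qquad b=1+|\{t:i_t\le i'\}| .$$
Then $D(F,W_a,W_b)\ge b-a$. For a leaf at a position $i_t$, this is rule 2. For any other leaf, it is rule 1. For an inner node, it follows by induction from rule 3. At the root we obtain $D(J,W_1,A)\ge d$. ∎

**Theorem 3.4.** *The bound $B_\varepsilon(G)$ can be computed in time $(2n/\varepsilon)^{O(M^2)}$, plus a polynomial in the encoding length of the input. On a fixed platform, $B^*_\varepsilon(G)$ can also be computed in time polynomial in the input size and $1/\varepsilon$.*

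*Proof.* We have $|P|\le n(2n/\varepsilon+1)$, and there are at most $N^{2M}$ narrow sets. Form a graph on these sets, a start node, and the end node $\emptyset$. Join the start to every other node $A$ with weight $\beta(P,A)$. Join a narrow set $A$ to each narrow or empty $A'\subseteq\mathrm{des}(A)$ with weight $1+\beta(\mathrm{des}(A),A')$.

The graph is acyclic, because $\mathrm{up}(A')$ is a proper subset of $\mathrm{up}(A)$ on each edge of the second kind. Its longest start-to-end path has weight $\Phi$, and Lemma 3.5 supplies the weights.

A fixed platform has a constant number of smaller platforms, and **NEW-B-2** takes polynomial time for constant $K$ [1]. This gives the claim for $B^*_\varepsilon$. ∎

## 4 Evaluation

Our comparison is analytical; we report no experiments. The table lists the ratios given by Example 2.1, Theorem 3.1 and Corollary 3.2.

| Cores per type | **NEW-B-2** (exact) | $B_\varepsilon$ (at most) | Polynomial-time limit if P ≠ NP |
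|---|---|---|---|
| $(2,1)$ | $2.5$ | $2+\varepsilon$ | $2$ |
| $(4,4)$ | $2.75$ | $2+\varepsilon$ | $2$ |
| $(8,2,1)$ | $3.875$ | $3+\varepsilon$ | $3$ |

The guarantee is stronger when one type carries most of the load. If $\Lambda(G)\le\theta\max_s\ell_s$, then $B_\varepsilon(G)\le(1+\varepsilon+\theta)R(G)$. **NEW-B-2** has no such guarantee for $M\ge2$. To see this, delete the sources of types $2,\dots,K$ from Example 2.1. As $\eta\to0$, we have $\Lambda(G)\to0$ and $R(G)\to1$, while **NEW-B-2** stays at least $2-1/M$.

## 5 Related Work

The closest results are those of Jaffe [2] and Han et al. [1], which extend Graham's analysis [3]. Charging busy time to workload, as in Lemma 3.1, comes from this line of work. He et al. [4] gave a linear-time bound for typed tasks at a small cost in precision. The long-path and multi-path bounds [5], [6] improve Graham's bound on identical cores. Sun et al. [7] and Chang et al. [8] compute exact response times of untyped and typed tasks with SMT solvers, without a polynomial running time guarantee.

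The decomposition theorem and the dynamic program over sets with short descriptions are due to OpenAI [10] and Jansen [9]. They build on Dolev and Warmuth [11] and Nederlof et al. [12]. These works minimize the makespan of unit jobs on identical machines. Lemma 3.5 extends their program to choose the executed jobs together with a sequence of release constraints. Fixing slot sizes by layers of dummy jobs is a standard device; see Ullman [13].

Lemma 3.4 follows the hardness results for agnostic learning in [14], [15]. The new part of Section 3.2 is the tree of gates and its scheduling analysis, which turn that gap into the factor $K$. Guruswami et al. [18] prove inapproximability for typed graphs with one core per type, but their objective is the minimum makespan.

## 6 Conclusion

For typed DAG tasks under arbitrary work-conserving scheduling, with preemption and early completion, we gave a safe bound of ratio at most $K+\varepsilon$. It takes polynomial time when each type has a bounded number of cores. Unless P = NP, the infimum of the ratios attainable in polynomial time is therefore exactly $K$ on every fixed platform with $K\ge2$ types. We leave open whether ratio $K$ itself is attainable on every fixed platform, and whether the exponent can be made small enough for practical use.

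## References

[1] M. Han, N. Guan, J. Sun, Q. He, Q. Deng, W. Liu. Response time bounds for typed DAG parallel tasks on heterogeneous multi-cores. arXiv:1809.07689, 2018; *IEEE TPDS*, 2019.

[2] J. M. Jaffe. Bounds on the scheduling of typed task systems. *SIAM J. Comput.*, 1980.

[3] R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.*, 1969.

[4] Q. He, Y. Sun, M. Lv, W. Liu. Efficient response time bound for typed DAG tasks. *RTCSA*, 2023.

[5] Q. He, N. Guan, M. Lv, X. Jiang, W. Chang. Bounding the response time of DAG tasks using long paths. *RTSS*, 2022.

[6] Q. He, N. Guan, S. Zhao, M. Lv. Multipath bound for DAG tasks. *IEEE TCAD* 44, 2025; arXiv:2310.15471.

[7] J. Sun, F. Li, N. Guan, W. Zhu, M. Xiang, Z. Guo, W. Yi. On computing exact WCRT for DAG tasks. *DAC*, 2020.

[8] S. Chang et al. Computing exact WCRT for typed DAG tasks on heterogeneous multi-core processors. *J. Syst. Archit.*, 2022.

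[9] K. Jansen. Precedence constraint scheduling on a fixed number of machines. arXiv:2611.09392, 2026.

[10] OpenAI. A polynomial-time algorithm for three-machine unit-job scheduling. Preprint, github.com/openai/math, 2026.

[11] D. Dolev, M. K. Warmuth. Scheduling precedence graphs of bounded height. *J. Algorithms*, 1984.

[12] J. Nederlof, C. Swennenhuis, K. Węgrzycki. A subexponential time algorithm for makespan scheduling of unit jobs with precedence constraints. *SODA*, 2025.

[13] J. D. Ullman. NP-complete scheduling problems. *J. Comput. Syst. Sci.*, 1975.

[14] V. Feldman. Optimal hardness results for maximizing agreements with monomials. ECCC TR06-032, 2006.

[15] V. Feldman, V. Guruswami, P. Raghavendra, Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 2012.

[16] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

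[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[18] V. Guruswami, X. Ren, S. Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590, 2026.
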